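# ASYMPTOTIC NORMALITY OF VARIATIONAL ESTIMATORS FOR MRF BY REDUCTION TO INDEPENDENT SUMMANDS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the theorem of Almeida and Gidas that the variational estimator of an identifiable Gibbs model with finite-range $C^2$ potentials is asymptotically normal under any ergodic Gibbs distribution with suitable moments. Once the spins on a thin grid are frozen, the estimating function is, up to a small error, a sum of independent centered variables. The ergodic theorem gives its conditional variance, and the classical central limit theorem applies. The proof covers all van Hove sequences of windows. It needs only second moments of the local energy gradients and of the estimating function. We also recover the limit law in the stationary nonergodic case, and strong consistency along windows for which the pointwise ergodic theorem holds.

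*AMS subject classifications.* 60F05, 60G60, 62M40.

*Key words and phrases.* Gibbs distributions, variational estimators, conditional centering, asymptotic normality.

## 1. Introduction.

The parameters of a Markov random field (MRF) often have to be estimated from one realization in a large window $\Lambda\subset\mathbb Z^d$. For continuous spins, Almeida and Gidas [1] obtained from integration by parts a *variational estimator* (VE), which solves a linear system. The same equations arise in score matching [13], and they have a counterpart for point processes [2]. The main theorem of [1], Theorem 3.2 there, states that the VE is asymptotically normal under any ergodic Gibbs distribution, given identifiability and integrability conditions. No mixing is assumed, so phase transitions are allowed.

The difficulty is a central limit theorem for $\sum_{j\in\Lambda}Y_j$. Here $Y_j$ depends on the spins near $j$ and has mean zero given all spins other than $x_j$. The proofs known to us are of three kinds.

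(a) *Moments.* The proof in [1] computes the limits of all moments by classifying clusters of sites. Deb [8] develops a moment method for dense interactions.

(b) *Stein's method*, in the form given by Bolthausen [5]. This is the route of Guyon and Künsch [12], Jensen and Künsch [14] and Comets and Janžura [7]; see also [6]. It is the simplest of the three. For the standardized sum $S$, one expands $E\{(\mathrm i\lambda-S)e^{\mathrm i\lambda S}\}$ around each site, treats three resulting terms, and concludes by tightness and Stein's characterization of the normal law.

(c) *Lindeberg's replacement method for dependent fields.* Dedecker's theorem [9], proved in this way, contains the required limit theorem under second moments.

Each of these derives the Gaussian limit anew for a dependent sum. We show that for an MRF this is unnecessary.

The idea is easiest to see for nearest-neighbor interactions on $\mathbb Z$. Freeze every $L$th spin and discard the corresponding $Y_j$. The sums over the remaining intervals are then exactly independent and exactly centered. Their variances depend on the frozen spins in a complicated way. However, their *total* variance, divided by $|\Lambda|$, is the conditional expectation of an ergodic average, up to a small error. Conditional expectation is a contraction in $L_1$, so this variance is nearly constant. This is the whole argument, and it works in any dimension.

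Thus the only computation with dependent variables is that of a conditional mean and a conditional variance. The proof involves no Stein equation, tightness argument, truncation or moment of order above two, and the limiting covariance need not be invertible. It does use the Markov property, which is among the hypotheses of the theorem but is not needed in (b) or (c).

The ingredients have earlier sources. Blocks separated by corridors go back to Bernstein [3]. Conditioning on some spins to make the rest independent is Besag's coding idea [4], and Guyon and Hardouin [11] prove conditional asymptotic normality of the coding estimator. The quadratic form $Q_A$ below also appears in the proofs of type (b). Our contribution is the combination of these ideas through the variance estimate (3.10), which we have not seen elsewhere.

Section 2 fixes the notation and lists the classical facts we use. Section 3 contains the theorems, numbered as in [1], and their proofs. No result of [1] is used.

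## 2. The model and the variational estimator.

**A. *Gibbs distributions of finite range.*** Let $\Omega=(\mathbb R^n)^{\mathbb Z^d}$, with shifts $\tau^j$ and the maximum norm $|j|$ on $\mathbb Z^d$. For finite $A\subset\mathbb Z^d$, write $x(A)=\{x_j:j\in A\}$, and let $\mathscr F_A$ be the $\sigma$-field generated by the spins *outside* $A$.

Fix translation invariant, real-valued $C^2$ potentials $\Phi=(\Phi^{(1)},\dots,\Phi^{(m)})$ of finite range. That is, for some integer $R$, we have $\Phi(x(V))=0$ whenever $V$ has diameter greater than $R$. Let $\theta_0\in\mathbb R^m$ be the true parameter. A probability measure $\pi$ on $\Omega$, with expectation $E$, is a *Gibbs distribution* if, for every finite $A$, the law of $x(A)$ given $\mathscr F_A$ has Lebesgue density proportional to

$$
\exp\Big\{-\sum_{V\cap A\ne\varnothing}\theta_0\cdot\Phi(x(V))\Big\}.\tag{2.1}
$$

Superstability and regularity, which are assumed in [1] and ensure that Gibbs distributions exist, will not be needed.

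Two properties can be read off from (2.1). First, the law of $x(A)$ charges every nonempty open set. Second, if $A$ is a union of sets $C$ at mutual distances greater than $R$, then (2.1) factorizes. The configurations $x(C)$ are therefore independent given $\mathscr F_A$.

**B. *The estimator.*** Let $\nabla_j$ and $\Delta_j$ be the gradient and Laplacian in $x_j$, and put

$$
\mathscr U_j^{(\alpha)}=\sum_{V\ni j}\Phi^{(\alpha)}(x(V)),\qquad H_j=\theta_0\cdot\mathscr U_j .
$$

The VE $\hat\theta_\Lambda$ ([1], equation (3.1)) is the solution of

$$
\hat T_\Lambda\,\theta=\frac1{|\Lambda|}\sum_{j\in\Lambda}\Delta_j\mathscr U_j,
\qquad
\hat T_\Lambda^{(\alpha,\beta)}=\frac1{|\Lambda|}\sum_{j\in\Lambda}\nabla_j\mathscr U_j^{(\alpha)}\cdot\nabla_j\mathscr U_j^{(\beta)} .\tag{2.2}
$$

We set $\hat\theta_\Lambda=0$ if $\hat T_\Lambda$ is singular. Define $Y_j\in\mathbb R^m$ by

$$
Y_j^{(\alpha)}=\Delta_j\mathscr U_j^{(\alpha)}-\nabla_j\mathscr U_j^{(\alpha)}\cdot\nabla_jH_j .
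$$

Then $Y_j=Y_0\circ\tau^j$ depends only on the spins within distance $R$ of $j$. Whenever $\hat T_\Lambda$ is invertible,

$$
\hat\theta_\Lambda-\theta_0=\hat T_\Lambda^{-1}\,\frac1{|\Lambda|}\sum_{j\in\Lambda}Y_j .\tag{2.3}
$$

**C. *Classical tools.*** Limits in $\Lambda$ are taken along a *van Hove sequence*: $|\Lambda|\to\infty$ and $|(\Lambda+h)\setminus\Lambda|/|\Lambda|\to0$ for each $h\in\mathbb Z^d$.

*Ergodic theorem* ([15], Chapter 6). If $\pi$ is stationary and ergodic and $f\in L_1(\pi)$, then $|\Lambda|^{-1}\sum_{j\in\Lambda}f\circ\tau^j\to Ef$ in $L_1$. We call the sequence of windows *pointwise ergodic* if the convergence is also almost sure for all such $\pi$ and $f$. Increasing van Hove sequences with $\sup|\Lambda-\Lambda|/|\Lambda|<\infty$, such as increasing cubes, have this property.

*Ergodic decomposition* ([10], Chapter 14). A stationary Gibbs distribution is a mixture $\pi=\int P\,\rho(dP)$ of ergodic Gibbs distributions for the same potential. We use this only for the nonergodic statements.

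*Lindeberg's theorem.* Let $\psi(u)=\min(u^2,|u|^3)$. If $\xi_1,\dots,\xi_r$ are independent and centered, with total variance $v<\infty$, then

$$
\big|Ee^{\mathrm i(\xi_1+\dots+\xi_r)}-e^{-v/2}\big|\le2\sum_{k=1}^rE\psi(\xi_k).\tag{2.4}
$$

For completeness we recall why the theorem holds in this form. Both terms on the left are products of factors of modulus at most one, so it suffices to take $r=1$. Taylor's formula gives $|Ee^{\mathrm i\xi}-1+v/2|\le E\psi(\xi)$. The function $g(s)=e^{-s/2}-1+s/2$ is convex and $0\le g(u^2)\le\psi(u)$, so Jensen's inequality gives $0\le g(v)\le E\psi(\xi)$.

## 3. Consistency and asymptotic normality.

### 3.1. *Assumptions and main results.*

Throughout this section the potentials are as in Section 2A, and $\pi$ is a stationary Gibbs distribution. We assume the identifiability condition

$$
\text{the functions }\nabla_0\mathscr U_0^{(1)},\dots,\nabla_0\mathscr U_0^{(m)}\text{ on }\Omega\text{ are linearly independent},\tag{3.1}
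$$

and the integrability condition

$$
\nabla_0\mathscr U_0^{(\alpha)}\in L_2(\pi),\qquad\Delta_0\mathscr U_0^{(\alpha)}\in L_1(\pi),\qquad\alpha=1,\dots,m.\tag{3.2}
$$

Condition (3.3′) of [1] implies (3.1), since a linear combination that vanishes identically vanishes almost surely under every measure.

**THEOREM 3.1** (Existence and consistency). *Assume* (3.1) *and* (3.2). *Along any van Hove sequence, $\hat T_\Lambda$ is invertible with probability tending to one, and $\hat\theta_\Lambda\to\theta_0$ in probability. If the sequence is pointwise ergodic, then almost surely $\hat T_\Lambda$ is eventually invertible and $\hat\theta_\Lambda\to\theta_0$.*

REMARK 3.1.1. In [1] the almost sure statement is phrased for van Hove limits. It is derived from the pointwise ergodic theorem, so the argument there covers the same sequences as ours. We make no almost sure claim for other sequences.

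Some restriction on the windows is necessary. Take $d=n=m=1$, $\mathscr U_j=x_j^2/2$ and $\theta_0=1$. The spins are iid normal and $\hat\theta_\Lambda=|\Lambda|/\sum_\Lambda x_j^2$. For $\ell=1,2,\dots$ in turn, list the windows $[-\ell,\ell]\cup I$, where $I$ runs over finitely many disjoint intervals of $\ell^2$ sites. Use so many intervals that, with probability at least $1-2^{-\ell}$, one of them has all $|x_j|\ge2$. This sequence is van Hove, though not nested, and $\liminf\hat\theta_\Lambda\le1/4$ almost surely.

The main theorem needs no such restriction.

**THEOREM 3.2** (Asymptotic normality). *Let $\pi$ be ergodic. Assume* (3.1), (3.2) *and $Y_0\in L_2(\pi)$. Then, along any van Hove sequence,*

$$
\sqrt{|\Lambda|}\,(\hat\theta_\Lambda-\theta_0)\to_{\mathscr D}N(0,\,T^{-1}BT^{-1}),
$$

*where*

$$
T^{(\alpha,\beta)}=E\big\{\nabla_0\mathscr U_0^{(\alpha)}\cdot\nabla_0\mathscr U_0^{(\beta)}\big\},\qquad
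B^{(\alpha,\beta)}=\sum_{|k|\le R}E\big\{Y_0^{(\alpha)}Y_k^{(\beta)}\big\}.\tag{3.3}
$$

REMARK 3.2.1. The moment conditions hold if $\nabla_0\mathscr U_0^{(\alpha)}\in L_4$ and $\Delta_0\mathscr U_0^{(\alpha)}\in L_2$. Theorem 3.2 of [1] assumes moments of all orders, together with a divergence condition, so it is contained in the statement above.

REMARK 3.2.2. By Lemma 3.1 below, sites $k\ne0$ that do not interact with $0$ contribute nothing to $B$. Hence $B$ is the matrix (3.12) of [1]. The covariance is misprinted as $T^{-1}BT$ in Remark 3.3.2 of [1], and appears correctly in the proof of Theorem 3.4 there.

### 3.2. *Proof of Theorem 3.1.*

The first lemma is the integration by parts on which the method of [1] rests. A cutoff makes the divergence conditions of [1] unnecessary; compare [2], Proposition 2.

**LEMMA 3.1.** *Under* (3.2), *$E(Y_j\mid\mathscr F_{\{j\}})=0$ for every $j$.*

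PROOF. Fix the spins other than $x_j$, and let $p\propto e^{-H_j}$ be the conditional density of $x_j$. The $C^1$ vector field $F=p\,\nabla_j\mathscr U_j^{(\alpha)}$ on $\mathbb R^n$ has divergence $pY_j^{(\alpha)}$. By (3.2), both $F$ and $\operatorname{div}F$ are integrable for almost every choice of the other spins. Take a smooth, compactly supported $\chi$ with $\chi(0)=1$. Then

$$
\int\chi(\varepsilon u)\operatorname{div}F(u)\,du=-\varepsilon\int(\nabla\chi)(\varepsilon u)\cdot F(u)\,du .
$$

Letting $\varepsilon\to0$ gives $\int\operatorname{div}F=0$. □

**LEMMA 3.2.** *Under* (3.1) *and* (3.2), *the matrix $T$ is positive definite.*

PROOF. Let $c\ne0$. The function $f=\sum_\alpha c^{(\alpha)}\nabla_0\mathscr U_0^{(\alpha)}$ is continuous, depends on finitely many spins, and is not identically zero. The law of these spins charges every nonempty open set, so $c\cdot Tc=E|f|^2>0$. □

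PROOF OF THEOREM 3.1. Suppose first that $\pi$ is ergodic. Then $\hat T_\Lambda\to T$ and $|\Lambda|^{-1}\sum_\Lambda Y_j\to EY_0=0$. Both limits hold in $L_1$, and almost surely if the sequence is pointwise ergodic. Since $T$ is invertible, (2.3) gives the assertions.

In general, almost every ergodic component of $\pi$ satisfies (3.2), and the assertions follow by integrating over the components. □

### 3.3. *Proof of Theorem 3.2.*

We have just seen that $\hat T_\Lambda$ converges in probability to the invertible symmetric matrix $T$. By (2.3) and Slutsky's lemma, it remains to prove the following result.

**THEOREM 3.3.** *Under the conditions of Theorem* 3.2, *$|\Lambda|^{-1/2}\sum_{j\in\Lambda}Y_j\to_{\mathscr D}N(0,B)$.*

PROOF. Fix $t\in\mathbb R^m$. Put $Z_j=t\cdot Y_j$, $b=t\cdot Bt$, $N=|\Lambda|$ and $K=(2R+1)^dEZ_0^2$. For finite $A$ let

$$
S_A=\sum_{j\in A}Z_j,\qquad Q_A=\sum_{j,k\in A,\ |j-k|\le R}Z_jZ_k .
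$$

By Lévy's continuity theorem, it suffices to show that $Ee^{\mathrm iS_\Lambda/\sqrt N}\to e^{-b/2}$.

*Step 1: Two conditional moments.* If $|j-k|>R$, then $Z_k$ does not depend on $x_j$, so Lemma 3.1 gives $E(Z_jZ_k\mid\mathscr F_{\{j\}})=0$. Since $\mathscr F_A\subset\mathscr F_{\{j\}}$ for $j\in A$, we obtain

$$
E(Z_j\mid\mathscr F_A)=0\quad(j\in A),\qquad E(S_A^2\mid\mathscr F_A)=E(Q_A\mid\mathscr F_A).\tag{3.4}
$$

Because $E|Z_jZ_k|\le EZ_0^2$, it follows that

$$
ES_A^2=EQ_A\le K|A|\qquad\text{for every finite }A.\tag{3.5}
$$

By the van Hove property, $Q_\Lambda$ differs from $\sum_{j\in\Lambda}\big(Z_0\sum_{|k|\le R}Z_k\big)\circ\tau^j$ by $o(N)$ products $Z_jZ_k$. The ergodic theorem therefore gives

$$
E|Q_\Lambda/N-b|\to0 .\tag{3.6}
$$

In particular $b\ge0$, by (3.5).

*Step 2: Freezing a grid.* Fix an integer $L>R$ and put $\delta=dR/L$. For $a\in\{1,\dots,L\}^d$, the cubes

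$$
a+Lz+\{1,\dots,L-R\}^d,\qquad z\in\mathbb Z^d,
$$

lie at mutual distances greater than $R$. Call their nonempty intersections with $\Lambda$ *blocks*, and let $A$ be the union of the blocks. Each site is covered by the cubes for a fraction $(1-R/L)^d\ge1-\delta$ of the values of $a$. We may therefore choose $a$ so that $|\Lambda\setminus A|\le\delta N$. By (3.5) applied to $\Lambda\setminus A$,

$$
\big|Ee^{\mathrm iS_\Lambda/\sqrt N}-Ee^{\mathrm iS_A/\sqrt N}\big|\le E|S_{\Lambda\setminus A}|/\sqrt N\le\sqrt{K\delta}.\tag{3.7}
$$

For a block $C$, the sum $S_C$ depends only on $x(C)$ and on spins outside $A$. Given $\mathscr F_A$, the variables $S_C/\sqrt N$ are thus independent, by Section 2A. By (3.4) they are conditionally centered, with total conditional variance

$$
v=E(S_A^2/N\mid\mathscr F_A)=E(Q_A/N\mid\mathscr F_A).\tag{3.8}
$$

*Step 3: The classical limit theorem.* There are at most $N$ blocks, and each $|S_C|$ is bounded by a translate of $M=\sum_{j\in\{1,\dots,L\}^d}|Z_j|\in L_2$. Apply (2.4) conditionally on $\mathscr F_A$ and take expectations. By dominated convergence,

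$$
\big|Ee^{\mathrm iS_A/\sqrt N}-Ee^{-v/2}\big|\le2N\,E\psi(M/\sqrt N)=2E\min\big(M^2,M^3/\sqrt N\big)\to0 .\tag{3.9}
$$

Every product in $Q_\Lambda-Q_A$ has an index in $\Lambda\setminus A$, so $E|Q_\Lambda-Q_A|\le2K\delta N$. Conditional expectation is a contraction in $L_1$, and hence (3.8) and (3.6) give

$$
E|v-b|\le E|Q_A/N-b|\le2K\delta+o(1).\tag{3.10}
$$

Since $v,b\ge0$, we have $|e^{-v/2}-e^{-b/2}|\le|v-b|/2$. Combining (3.7), (3.9) and (3.10),

$$
\limsup_\Lambda\big|Ee^{\mathrm iS_\Lambda/\sqrt N}-e^{-b/2}\big|\le\sqrt{K\delta}+K\delta .
$$

The left side does not depend on $L$, and $\delta\to0$ as $L\to\infty$. This proves Theorem 3.3, and with it Theorem 3.2. □

As in [1], the limit law without ergodicity follows by decomposition.

**THEOREM 3.4.** *Let $\pi=\int P\,\rho(dP)$ be the ergodic decomposition of a stationary Gibbs distribution. Assume* (3.1), (3.2) *and $Y_0\in L_2(\pi)$. Then, along any van Hove sequence, $\sqrt{|\Lambda|}\,(\hat\theta_\Lambda-\theta_0)$ converges in distribution to the Gaussian mixture*

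$$
\int N(0,\,T_P^{-1}B_PT_P^{-1})\,\rho(dP),
$$

*where $T_P$ and $B_P$ are the matrices* (3.3) *computed under $P$.*

PROOF. The moment conditions hold under $\rho$-almost every $P$, so Theorem 3.2 applies to these components. Integrate the characteristic functions with respect to $\rho$ and use bounded convergence. □
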